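# A FIRST MOMENT PROOF OF THE LOWER BOUND FOR BAYES ERROR ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Antos, Devroye and Györfi proved that the Bayes error $L^*$ cannot be estimated at any universal rate: given estimates $\phi_n$ and positive numbers $a_n\to 0$, some distribution on $\{1,2,\ldots\}\times\{0,1\}$ satisfies

$$\mathbf{E}\{|\phi_n(X_1,Y_1,\ldots,X_n,Y_n)-L^*|\}\geq a_n$$

for infinitely many $n$. We give a direct proof that consists of two elementary probability bounds and a geometric series. The idea is to hide from the sample a uniformly distributed noise level, which is so hard to guess that a union bound handles infinitely many sample sizes at once. These sample sizes and the distribution of $X$ can be chosen before the estimates are given.

INDEX TERMS. Bayes error, pattern recognition, slow convergence, individual lower bounds, first moment method.

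## 1. Introduction.

Let $(X,Y)$ be a random pair in which $X$ is an observation and $Y\in\{0,1\}$ is its label. The smallest probability of error that a classifier can have is the Bayes error

$$L^*=\inf_g\mathbf{P}\{g(X)\neq Y\}.$$

An estimate of $L^*$ is a real-valued function $\phi_n$ of a sample $D_n=((X_1,Y_1),\ldots,(X_n,Y_n))$ of independent copies of $(X,Y)$. We are concerned with how fast $\phi_n(D_n)$ can approach $L^*$ when nothing is assumed about the distribution.

Cover (1968) and Devroye (1982) showed that the error probability of any classification rule can approach $L^*$ arbitrarily slowly. Estimating the single number $L^*$ might appear easier than finding a good classifier, and on finite alphabets it can be (Jiao, Han, Fischer-Hwang and Weissman, 2017). Over all distributions, however, no sample size is large enough. The following is Theorem 8.5 of Devroye, Györfi and Lugosi (1996). We quote it as background and do not use it.

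THEOREM 1. *If $n$ and $\phi_n$ are fixed, then the supremum of $\mathbf{E}\{|\phi_n(D_n)-L^*|\}$ over all distributions of $(X,Y)$ is at least $1/4$.*

Here the unfavorable distribution may change with $n$. Antos, Devroye and Györfi (1999) proved that one fixed distribution is enough to violate any proposed rate of convergence.

THEOREM 2. *Let $\{\phi_n\}$ be any sequence of estimates, and let $a_n>0$, $a_n\to0$. Then there is a distribution of $(X,Y)$ on $\{1,2,3,\ldots\}\times\{0,1\}$ under which*

$$\mathbf{E}\{|\phi_n(D_n)-L^*|\}\geq a_n$$

*for infinitely many $n$.*

Analogous results were obtained by Antos and Kontoyiannis (2001) for the entropy and other functionals of discrete distributions, and by Devroye, Schäfer, Györfi and Walk (2003) for the minimum mean squared error. We know of no earlier simplification of the proof of Theorem 2.

The original proof divides the integers into blocks and hides one bit in each, which says whether the labels in that block are deterministic or pure noise. A hidden bit can be guessed with probability $1/2$, so the chances of success at different sample sizes cannot usefully be added. To reach one fixed distribution, that proof argues by contradiction. It restricts the parameters to sets on which all later risks are small, applies Fatou's lemma, carries the restriction through a two-point comparison, and finally replaces $a_n$ by $\sqrt{a_n}$.

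We hide a real number in each block instead. The chances of guessing these numbers to the required accuracy are summable, and all of the steps just listed become unnecessary.

The blocks of mass $2^{-k}$, the random labels, and the use of samples without repetitions are taken from Antos, Devroye and Györfi (1999). The way in which random labels conceal the noise is the principle of the one-time pad (Shannon, 1949). Drawing the distribution at random is a standard device, found for example in Devroye (1982) and, for tail probabilities, in Antos and Lugosi (1998). Our contribution is the continuous noise level and the first moment argument that it permits.

## 2. Proof of Theorem 2.

Put $\delta_k=8^{-k-1}$, and choose $n_1<n_2<\cdots$ with $a_{n_k}\leq\delta_k/2$. Cut the positive integers into blocks of sizes $n_1^2,n_2^2,\ldots$, and let $b(x)$ be the number of the block containing $x$. Let $X$ fall in block $k$ with probability $2^{-k}$, uniformly within the block.

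Given a noise level $u_k\in[0,1/2]$ for each block $k$ and a bit $z_x$ for each positive integer $x$, define

$$Y=z_X\oplus I_{\{W<u_{b(X)}\}},\tag{1}$$

where $\oplus$ is addition modulo 2 and $W$ is uniform on $[0,1]$ and independent of $X$. In words, the label $z_X$ is flipped with probability $u_{b(X)}\leq 1/2$. The classifier $g(x)=z_x$ is therefore optimal, and

$$L^*=L^*(u)=\sum_{k=1}^\infty 2^{-k}u_k .$$

Let $D_n(u,z)$ be the sample obtained by applying (1) to independent copies $(X_i,W_i)$ of $(X,W)$, and set

$$p_k(u,z)=\mathbf{P}\left\{|\phi_{n_k}(D_{n_k}(u,z))-L^*(u)|<\delta_k\right\}.$$

Now choose the parameters at random. Let the $U_k$ be uniform on $[0,1/2]$ and let the $Z_x$ be fair bits, all independent of each other and of the $(X_i,W_i)$. We claim that

$$\mathbf{E}\{p_k(U,Z)\}\leq 4^{-k},\qquad k\geq1.\tag{2}$$

Fix $k$, and write $n=n_k$ and $D=D_n(U,Z)$. By Fubini's theorem, the left side of (2) is $\mathbf{P}\{|\phi_n(D)-L^*(U)|<\delta_k\}$. Let $T$ be the event that no point of block $k$ appears more than once among $X_1,\ldots,X_n$. The block has $n^2$ points, each of mass $2^{-k}/n^2$, so

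$$\mathbf{P}\{T^c\}\leq\binom n2\, n^2\left(\frac{2^{-k}}{n^2}\right)^2\leq\frac{4^{-k}}2 .\tag{3}$$

Condition on a value of

$$V=\left((X_i,W_i)_{i\leq n},\ (U_j)_{j\neq k},\ (Z_x)_{b(x)\neq k}\right)$$

for which $T$ occurs. This fixes all of $D$ except the labels $Z_{X_i}\oplus I_{\{W_i<U_k\}}$ of the observations in block $k$. Those observations are distinct, so each label uses a different fair bit $Z_{X_i}$. Hence, whatever the value of $U_k$, these labels are independent fair bits. Thus $D$ is conditionally independent of $U_k$. It follows that, on $T$, the variable $U_k$ is still uniform on $[0,1/2]$ given both $V$ and $D$.

Once $V$ and $D$ are given, $\phi_n(D)$ is a constant, and so is every term of $L^*(U)$ other than $2^{-k}U_k$. On $T$, therefore, $L^*(U)$ is conditionally uniform on an interval of length $2^{-k-1}$, and

$$\mathbf{P}\left\{|\phi_n(D)-L^*(U)|<\delta_k\mid V,D\right\}\leq\frac{2\delta_k}{2^{-k-1}}=\frac{4^{-k}}2 .\tag{4}$$

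Integrating (4) over $T$ and adding (3) proves (2).

Summing (2) over $k$ gives $\mathbf{E}\{\sum_k p_k(U,Z)\}\leq1/3$. So there is a fixed pair $(u,z)$ with

$$\sum_{k=1}^\infty p_k(u,z)\leq\frac13 .\tag{5}$$

For the distribution defined by this pair, and for every $k$, Markov's inequality yields

$$\mathbf{E}\{|\phi_{n_k}(D_{n_k})-L^*|\}\geq\delta_k\,(1-p_k(u,z))\geq\frac{\delta_k}2\geq a_{n_k}.$$

This proves the theorem. $\square$

## 3. Conclusion.

The proof gives more than Theorem 2 states. The sample sizes $n_k$ and the distribution of $X$ depend only on $\{a_n\}$, so it does not help the designer of the estimates to know them. The error is also large on typical samples, and not just on average. Indeed, (5) and the Borel–Cantelli lemma show that, with probability one,

$$|\phi_{n_k}(D_{n_k})-L^*|\geq a_{n_k}\quad\text{for all sufficiently large }k.$$

Since (2) makes $\sum_k p_k(U,Z)$ finite almost surely, the same conclusion holds for almost every $(u,z)$. One randomly drawn distribution, constructed from $\{a_n\}$ alone, thus defeats any given sequence of Bayes error estimates with probability one.
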